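# Exact convex recovery of cameras and structure from corrupted correspondences, for wide-angle cameras of unknown orientation spread through a scene

Claude

*Autonomous unpublished manuscript*

**Abstract.** Calibrated cameras with unknown locations and unknown orientations observe the directions to unknown points of $\mathbb R^3$, each in its own frame. An adversary corrupts some of the observations. We introduce a semidefinite program for this problem whose only matrix variable is the Gram matrix of the cameras and points. It uses no rotation estimates, relative poses, depths or initialization. We prove that it recovers the scene exactly, with high probability, in two families of bounded random scenes. In the first, omnidirectional cameras are spread through a smooth convex room and the points lie on its walls. In the second, the cameras lie among the points and satisfy a right-angle visibility condition, which can be met with any circular field of view wider than $90^\circ$. Logarithmically many random observations per camera and per point suffice, and a small constant fraction of those at each camera and point may be corrupted arbitrarily. The orientations are read off from the solution, and the recovered squared distances are stable to noise on average. The constants depend on the scene distribution and are not explicit.

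## 1 Introduction

Structure from Motion (SfM) asks for the poses of a set of cameras and the positions of a set of scene points, given only where the points appear in the images. Some of the matches between images are always wrong. Global methods usually work in stages. They estimate relative poses of camera pairs, then orientations, then locations and structure, and finish with a local refinement.

Guarantees of exact recovery from corrupted data have concerned individual stages. Wang and Singer [14] recover orientations from randomly corrupted relative rotations. Once orientations are known, camera locations can be recovered from corrupted directions by ShapeFit [4] or by least unsquared deviations [11], as analyzed by Lerman, Shi and Zhang [8]. Li, Shi and Lerman [10] improved the guarantee for the location stage, and list a guarantee for the full pose pipeline as future work.

Hand, Lee and Voroninski [5] wrote down the whole problem, with unknown orientations and adversarial corruptions, on the bipartite graph of cameras and points. They then took the orientations as known and merged the recovery of locations and structure into one convex program. Joint positioning of this kind is also used in practice [12]. Their probabilistic theorem requires a large ambient dimension and an edge probability of order at least $n^{-1/4}$, where $n$ is the size of the smaller side of the graph.

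Convex programs that do not need orientations have been proposed before. Li [9] and Ji, Li, Dai and Reid [6] eliminate the camera motion by using the angles between viewing rays, and evaluate their methods experimentally. Han and Yang [2] obtain an empirically tight relaxation of bundle adjustment when depth predictions are supplied. Jing, Wan and Dai [7] prove exactness of a semidefinite relaxation for localizing planar networks from uncorrupted angles, when the network is triangulated by acute triangles. The camera–point graph has no triangles.

In this paper we solve the whole problem of [5] with one convex program, for cameras that are spread through the scene and can see right angles. The result holds in three dimensions, at logarithmic degree, and with a constant fraction of adversarial corruptions. We know of no earlier exact recovery guarantee for a convex program that starts from adversarially corrupted correspondences and unknown orientations.

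The mechanism is as follows. The requirement that the angle between two viewing lines be *at least* its observed value is convex in the Gram matrix. A one-sided constraint of this kind also underlies [7]. Our starting point is that the side changes at $90^\circ$: slightly acute angles between rays may not shrink, and slightly obtuse ones may not grow. In the limit of many observations, these two constraints yield Pythagoras' theorem as a linear identity among the unknown squared distances. We show that this identity determines the scene.

### 1.1 Problem formulation

Fix $d\ge3$. There are $n_\ell$ cameras with poses $\tau_i=(t_i,R_i)\in\mathbb R^d\times SO(d)$, $i\in V_\ell$, and $n_s$ points $p_j\in\mathbb R^d$, $j\in V_s$. Let $G$ be a bipartite graph on $V=V_\ell\sqcup V_s$ with edge set $E=E_g\sqcup E_b$. For each $ij\in E$ we are given a unit vector $v_{ij}$, where

$$\Bigl|v_{ij}-R_i^{\mathsf T}\frac{p_j-t_i}{|p_j-t_i|}\Bigr|\le\sigma\ \text{ for } ij\in E_g,\qquad v_{ij}\text{ is arbitrary for } ij\in E_b. \tag{1}$$

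The set $E_b$ is unknown, and $\sigma=0$ is the noiseless case. The task is to find all $t_i,R_i,p_j$ up to one global rotation, translation and scale.

A *wedge* is an ordered triple $\omega=(i,j,k)$ with $i\in V_\ell$ and $ij,ik\in E$. We allow $j=k$. Its observed cosine is $c_\omega=\langle v_{ij},v_{ik}\rangle$. For a symmetric matrix $Z$ indexed by $V$, put $D_{vv'}(Z)=Z_{vv}-2Z_{vv'}+Z_{v'v'}$ and

$$a_\omega(Z)=D_{ij}(Z),\qquad b_\omega(Z)=D_{ik}(Z),\qquad g_\omega(Z)=Z_{jk}-Z_{ij}-Z_{ik}+Z_{ii}.$$

For a Gram matrix, these are the squared lengths of the two rays and their inner product. Define the convex function

$$\psi_\omega(Z)=\Bigl(\sqrt{4g_\omega(Z)^2+c_\omega^2\,(a_\omega(Z)-b_\omega(Z))^2}-|c_\omega|\,(a_\omega(Z)+b_\omega(Z))\Bigr)_+ .$$

For $Z\succeq0$ it vanishes exactly when $g_\omega(Z)^2\le c_\omega^2a_\omega(Z)b_\omega(Z)$. Given a parameter $\kappa>0$, our program is

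$$\min_{Z\succeq0}\ \sum_\omega\bigl(a_\omega(Z)+\kappa\,\psi_\omega(Z)\bigr)\quad\text{subject to}\quad L(Z):=\sum_\omega c_\omega g_\omega(Z)=1,\quad Z\mathbf 1=0. \tag{2}$$

It has one semidefinite variable of order $n_\ell+n_s$ and one second-order cone term per wedge. We write $Z^{(0)}$ for the Gram matrix of the true camera locations and points after subtracting their common centroid.

### 1.2 Main result

A *field of view* is an open set $U\subseteq\mathbb S^{d-1}$ whose boundary has measure zero. The pose $\tau=(t,R)$ *sees* $p$ if $p\ne t$ and $R^{\mathsf T}(p-t)/|p-t|\in U$. We call $(\tau,p,q)$ a *right triple* if $\tau$ sees $p$ and $q$, and $\langle p-t,q-t\rangle=0$.

A *model* consists of $U$, a bounded open set $\mathcal T$ of poses, a set $\Sigma\subset\mathbb R^d$, and probability measures $\mu$ on $\mathcal T$ and $\nu$ on $\Sigma$. Both measures have positive continuous densities with respect to the natural volume or surface measure. We treat two kinds of model.

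* **Room models.** Here $\Omega$ is a bounded open convex set with $C^\infty$ boundary, $\mathcal T=\Omega\times SO(d)$, $\Sigma=\partial\Omega$, and $U=\mathbb S^{d-1}$.
* **Solid models.** Here $\Sigma$ is bounded, open and connected, and the following hold.
  * (S1) Every $\tau\in\overline{\mathcal T}$ belongs to a right triple with $p,q\in\Sigma$.
  * (S2) Any distinct $p\in\overline\Sigma$ and $q\in\Sigma$ belong to a right triple with $\tau\in\mathcal T$.

For example, take $U=\mathbb S^{d-1}$, any bounded connected open $\Sigma$ with $C^1$ boundary, and $\mathcal T=\Sigma\times SO(d)$. Then (S1) holds because two perpendicular directions lead into $\Sigma$ from any point of $\overline\Sigma$. Condition (S2) holds because the sphere with diameter $pq$ passes through $q\in\Sigma$. This covers the Gaussian locations of [5] after truncation to a ball, with random orientations.

For a second example, let $\Sigma$ be the open unit ball and let $U$ be a cap of any angular radius greater than $45^\circ$. Let $\mathcal T$ consist of the poses with $|t|<1$ whose optical axis $e$ satisfies $\langle t,e\rangle<0$. For (S2), choose a unit vector $e\perp p,q$ and put $t=\frac12(p+q-|p-q|e)$. Both rays make an angle of $45^\circ$ with $e$, and $|t|^2=\frac12(|p|^2+|q|^2)<1$. Condition (S1) is clear when $|t|<1$. When $|t|=1$, tilt the axis slightly to $e'$ with $\langle t,e'\rangle<0$, and use the directions $e'\pm e''$ for a unit vector $e''\perp t,e'$.

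In a *random instance*, poses and points are drawn independently from $\mu$ and $\nu$. Each pair $ij$ for which $\tau_i$ sees $p_j$ then becomes an edge independently with probability $\rho$. When $U=\mathbb S^{d-1}$, this is the bipartite Erdős–Rényi graph. Let $\deg_b$ denote the degree in $E_b$.

**Theorem 1.** *Fix a room model or a solid model in dimension $d\ge3$. There are positive constants $\kappa_0,c_0,C$, depending only on the model, with the following property. Let $N=\max(n_\ell,n_s)$ and $n=\min(n_\ell,n_s)$, and suppose that $\rho n\ge C\log(eN)$. Then a random instance satisfies the statement below with probability at least $1-e^{-c_0\rho n}$.*

*For every $\kappa\ge\kappa_0$, all $\gamma,\sigma\ge0$ with $\gamma+\sigma\le c_0/\kappa$, every $E_b$ with $\deg_b(v)\le\gamma\deg(v)$ for all $v\in V$, and all observations obeying (1):*

1. *If $\sigma=0$, then (2) has a unique minimizer, which is a positive multiple of $Z^{(0)}$. From it, all locations, points and orientations can be computed in polynomially many operations, up to a global rotation, translation and scale.*
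2. *In general, $L(Z^{(0)})>0$ and (2) has a minimizer. For every minimizer $\hat Z$, the mean of*
$$\bigl|L(Z^{(0)})\,D_{vv'}(\hat Z)-D_{vv'}(Z^{(0)})\bigr|$$
*over each of $V_\ell\times V_\ell$, $V_\ell\times V_s$ and $V_s\times V_s$ is at most $C\kappa\sigma$.*

The sampling rate is optimal up to the constant. Indeed, if $\rho\le\frac12$ and $\rho n\le\frac12\log N$, then some vertex is isolated with probability tending to one. The theorem also applies where two-view geometry is unavailable. When $n_\ell=n_s$ and $\rho=O(\log N/N)$, the expected number of camera pairs sharing three points is at most $N^5\rho^6=o(1)$, whereas a relative pose requires five.

The restrictions should be kept in mind. The cameras must see right angles, and the support of their locations must reach every part of the scene. The constants come from a compactness argument, so we give no numerical value for the tolerated fraction of corruptions. Untruncated Gaussians are not covered, and Theorem 1 therefore does not contain the high-dimensional theorem of [5] as a special case.

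### 1.3 Organization of the paper

Section 1.4 fixes notation. Section 2 states a deterministic recovery theorem, proves it, and deduces Theorem 1.

### 1.4 Notation

We translate and scale the model so that $\int p\,d\nu=0$ and all possible camera locations and points together form a set of diameter at most $1$. Let $X_v$ be the true position of vertex $v$.

For a triple $(\tau,p,q)$, put

$$x=p-t,\quad y=q-t,\quad a=|x|^2,\quad b=|y|^2,\quad g=\langle x,y\rangle,\quad c^0=g/\sqrt{ab},$$

with $c^0=0$ if $ab=0$. On a wedge, these are evaluated at $(\tau_i,p_j,p_k)$, and we drop the subscript $\omega$. Thus $a=a(Z^{(0)})$, and similarly for $b$ and $g$. Let $\psi^0$ be $\psi$ with $c_\omega$ replaced by $c^0$.

Let $h(\tau,p)$ be the indicator that $\tau$ sees $p$, and let $\mathbf h=h(\tau,p)h(\tau,q)$. The function $h$ is continuous outside a closed set all of whose sections, in either variable, are null.

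The normalized sum over wedges is

$$\mathbb E f=\frac1{\rho^2n_\ell n_s^2}\sum_\omega f(\omega).$$

For a function $\phi$ on $V$, let $\|\phi\|_1$ be the mean of $|\phi|$ on $V_\ell$ plus its mean on $V_s$. Its *empirical measures* are $n_\ell^{-1}\sum_i\phi_i\delta_{\tau_i}$ and $n_s^{-1}\sum_j\phi_j\delta_{p_j}$. Weak convergence refers to continuous test functions on the compact sets $\overline{\mathcal T}$, $\overline\Sigma$ and their products. Two measures are *$\varepsilon$-close* if their integrals differ by at most $\varepsilon$ for every $1$-Lipschitz function bounded by $1$.

## 2 Proofs

As in [5], we prove a recovery theorem under deterministic conditions and then check those conditions for random instances. We split the difference between a competitor and the true scene into a displacement within $\mathbb R^d$ and a positive semidefinite remainder. This splitting, and the use of a trace-like term with an $\ell_1$ penalty, follow the analysis of PhaseLift [1, 3]. The main steps are these.

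* The penalty dominates a linear measure of how much each angle closes (Lemma 1).
* No single vertex can be displaced without closing an angle (Lemma 2).
* In the continuum, a deformation that closes no angle preserves Pythagoras' theorem (Lemma 3). This determines the distances between points up to scale and one-variable terms (Lemma 4).
* These continuum facts transfer to sparse graphs, even for deformations concentrated on a few vertices (Lemmas 5 and 6).

A compactness argument, of the kind used for Korn's inequality, combines them into a growth estimate (Lemma 7). That estimate is strong enough to absorb the corruptions.

### 2.1 Deterministic recovery theorem

Let $A$ be the $n_\ell\times n_s$ biadjacency matrix of $G$, and let $H_{ij}=h(\tau_i,p_j)$.

**Definition 1.** Let $0<\varepsilon\le1$. Consider an instance with $\tau_i\in\overline{\mathcal T}$, $p_j\in\overline\Sigma$, and $t_i\neq p_j$ on every edge. It is *$\varepsilon$-typical* if, for some $\rho>0$:

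1. The measures $n_\ell^{-1}\sum_i\delta_{\tau_i}$ and $n_s^{-1}\sum_j\delta_{p_j}$ are $\varepsilon$-close to $\mu$ and $\nu$.
2. For each $i$, the measure $(\rho n_s)^{-1}\sum_jA_{ij}\delta_{p_j}$ is $\varepsilon$-close to $h(\tau_i,\cdot)\nu$. For each $j$, the measure $(\rho n_\ell)^{-1}\sum_iA_{ij}\delta_{\tau_i}$ is $\varepsilon$-close to $h(\cdot,p_j)\mu$.
3. $\|\rho^{-1}A-H\|_{\mathrm{op}}\le\varepsilon\sqrt{n_\ell n_s}$.

Condition 2 gives the degree bounds

$$\deg(i)\le2\rho n_s,\qquad\deg(j)\le2\rho n_\ell. \tag{3}$$

**Theorem 2.** *For each room or solid model there are $\varepsilon>0$ and $K\ge1$ such that the following holds for every $\varepsilon$-typical instance. Suppose that the observations obey (1), that $\deg_b(v)\le\gamma\deg(v)$ for all $v$, and that*

$$\kappa\ge K,\qquad\gamma+\sigma\le\frac1{900K\kappa}.$$

*Then $L(Z^{(0)})>0$ and (2) has a minimizer. For every minimizer, the three means in part 2 of Theorem 1 are at most $512K\kappa\sigma$. If $\sigma=0$, the unique minimizer is $Z^{(0)}/L(Z^{(0)})$.*

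### 2.2 The penalty charges for closing an angle

For each wedge define the linear functional

$$Q(Z)=2abg\cdot g(Z)-g^2\bigl(b\cdot a(Z)+a\cdot b(Z)\bigr).$$

It is $a^2b^2$ times the derivative of the squared cosine at $Z^{(0)}$, and $Q(Z^{(0)})=0$.

**Lemma 1.** *We have $\psi^0(Z^{(0)})=0$, and $\psi^0(Z)\ge Q(Z)_+$ for every $Z$.*

*Proof.* The vector $(2g,c^0(a-b))$ has length $|c^0|(a+b)$, which gives the first claim. The second is trivial if $g=0$. Otherwise write $a',b',g'$ for the values at $Z$. By Cauchy–Schwarz,

$$\psi^0(Z)\ge\frac{4gg'+(c^0)^2(a-b)(a'-b')}{|c^0|(a+b)}-|c^0|(a'+b')=\frac{2Q(Z)}{ab\,|c^0|(a+b)}.$$

The last denominator is at most $2$, and $\psi^0\ge0$. ∎

Let $Z\succeq0$ be the Gram matrix of vectors $Y_v$. Fit an affine function of $X_v$ to $Y_v$ by least squares over $V_s$, and write

$$Y_v=\Gamma X_v+Y_*+z_v\quad(v\in V).$$

Set

$$S=\tfrac12(\Gamma^{\mathsf T}\Gamma-I),\qquad\xi_v=SX_v+\Gamma^{\mathsf T}z_v\in\mathbb R^d,\qquad r_v=|\xi_v|+|z_v|^2 .$$

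The matrix $S$ is symmetric. For every affine $f:\mathbb R^d\to\mathbb R$, the normal equations give

$$\sum_{j\in V_s}f(p_j)z_j=0,\qquad\sum_{j\in V_s}f(p_j)(\xi_j-Sp_j)=0. \tag{4}$$

Expanding inner products gives the exact identities

$$\begin{aligned}D_{vv'}(Z)-D_{vv'}(Z^{(0)})&=2\langle X_v-X_{v'},\xi_v-\xi_{v'}\rangle+|z_v-z_{v'}|^2,\\ g(Z)-g&=\langle y,\xi_j-\xi_i\rangle+\langle x,\xi_k-\xi_i\rangle+\langle z_j-z_i,z_k-z_i\rangle.\end{aligned} \tag{5}$$

Put $r_\omega=r_i+r_j+r_k$. By (3) and (5),

$$|a(Z)-a|,\ |b(Z)-b|,\ |g(Z)-g|\le2r_\omega,\qquad\mathbb E1\le4,\qquad\mathbb Er_\omega\le8\|r\|_1. \tag{6}$$

Substituting (5) into $Q$ gives

$$Q(Z)=Q_1(\xi_i,|z_i|^2)+Q_2(\xi_j,|z_j|^2)+Q_3(\xi_k,|z_k|^2)+\text{cross terms}, \tag{7}$$

where

$$\begin{aligned}Q_1(\xi,w)&=2abg\,(w-\langle\xi,x+y\rangle)-g^2\bigl[b(w-2\langle\xi,x\rangle)+a(w-2\langle\xi,y\rangle)\bigr],\\ Q_2(\xi,w)&=2abg\,\langle\xi,y\rangle-g^2b\,(w+2\langle\xi,x\rangle),\end{aligned}$$

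and $Q_3$ is $Q_2$ with $p$ and $q$ exchanged. The cross terms are $\langle z_i,z_j\rangle$, $\langle z_i,z_k\rangle$ and $\langle z_j,z_k\rangle$, multiplied by polynomials in $(t,p,q)$.

### 2.3 Displacing one vertex closes some angle

**Lemma 2.** *Let $\xi\in\mathbb R^d$ and $w\in\mathbb R$.*

*(a) Fix $\tau\in\overline{\mathcal T}$. Suppose that $Q_1(\xi,w)\le0$ for all $p,q\in\Sigma$ seen by $\tau$, or that $w=\langle\xi,x+y\rangle$ for all right triples $(\tau,p,q)$ with $p,q\in\Sigma$. Then $\xi=0$ and $w=0$.*

*(b) Fix $p\in\overline\Sigma$. Suppose that $Q_2(\xi,w)\le0$ for all $(\tau,q)\in\mathcal T\times\Sigma$ with $\mathbf h=1$. Then $\xi=0$.*

*Proof.* At each right triple used below, a small motion of $q$ within $\Sigma$ can give $g$ either sign. Dividing the assumed inequality by $|g|$ and approaching from both sides shows that the coefficient of $2abg$ vanishes there. So at these triples $w=\langle\xi,x+y\rangle$ in (a), and $\langle\xi,y\rangle=0$ in (b).

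(a) In a solid model, take a right triple from (S1). Every $p'$ near $p$ also belongs to a right triple with $\tau$. Sliding $p'$ along its ray preserves that triple, so $\langle\xi,p'-t\rangle=0$. Hence $\xi=0$, and then $w=0$.

In a room model, an open hemisphere of directions leads from $t$ into $\Omega$. For $e$ in this hemisphere, let $t+x(e)\in\Sigma$ be the exit point of the ray, which depends continuously on $e$. Every such $e$ other than the pole belongs to an orthonormal triple inside the hemisphere. To see this, project the pole to $e^\perp$ and take two perpendicular directions in $e^\perp$ at $45^\circ$ to the projection.

The three equations for this triple give $\langle\xi,x(e)\rangle=w/2$, and so $|\langle\xi,e\rangle|\ge|w|/2$. The closed hemisphere contains a unit vector perpendicular to $\xi$. Thus $w=0$, and then $\xi=0$.

(b) There is a nonempty open set of poses for which the vectors $y$ of right triples $(\tau,p,q)$ span $x^\perp$. In a room model every pose qualifies. In a solid model, take the poses near one supplied by (S2). Hence $\xi$ is parallel to $p-t$ for an open set of $t$, so $\xi=0$. ∎

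### 2.4 Right angles determine the scene

Let $\mathcal M$ be the set of right triples in $\mathcal T\times\Sigma\times\Sigma$. On $\mathcal M$, the differential of $g$ is nonzero in each of the three factors separately. In $t$, the gradient is $-(x+y)\ne0$. In $p$, the differential is $y$ restricted to the tangent space of $\Sigma$. This could vanish only in a room model with $y$ normal to $\Sigma$ at $p$. But then $x\perp y$ would put the interior point $t$ on a supporting hyperplane of $\Omega$. The same applies to $q$.

Consequently $\mathcal M$ is a smooth hypersurface, and its projection to any two factors is a submersion. We use the standard facts that distributions pull back under submersions, that the chain rule holds for these pullbacks, and that pullback under a surjective submersion is injective.

In this subsection $u\in L^1(\mu\otimes\nu)$, and $\tilde u\in L^1(\nu\otimes\nu)$ is symmetric. They represent changes in squared camera–point and point–point distances. We assume that, almost everywhere on $\{\mathbf h=1\}$,

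$$abg\,\bigl[u(\tau,p)+u(\tau,q)-\tilde u(p,q)\bigr]\le g^2\bigl[b\,u(\tau,p)+a\,u(\tau,q)\bigr]. \tag{8}$$

**Lemma 3.** *Under (8), almost everywhere on $\mathcal M$,*

$$u(\tau,p)+u(\tau,q)=\tilde u(p,q). \tag{9}$$

*Proof.* Take a smooth $\chi\ge0$ supported in a small neighborhood of a point of $\mathcal M$. On this neighborhood, (8) implies

$$\operatorname{sign}(g)\bigl[u(\tau,p)+u(\tau,q)-\tilde u(p,q)\bigr]\le C'|g|\bigl(|u(\tau,p)|+|u(\tau,q)|\bigr)$$

for some constant $C'$. Integrate with respect to volume against the weight $\delta^{-1}\chi\,\mathbf 1\{0<\pm g<\delta\}$.

Each of $u(\tau,p)$, $u(\tau,q)$ and $\tilde u(p,q)$ is locally integrable and omits one factor. In that factor we may use $g$ as a coordinate. The corresponding marginal of the weight therefore converges uniformly, as $\delta\to0$, to the marginal of the measure $\chi|\nabla g|^{-1}d\mathrm{area}$ on $\mathcal M$.

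The right side tends to zero. The two choices of sign then show that the bracket integrates to zero against this measure. Since $\chi$ is arbitrary, (9) follows. ∎

**Lemma 4.** *Under (8), there are $\beta\in\mathbb R$ and $f\in L^1(\nu)$ such that*

$$\tilde u(p,q)=\beta|p-q|^2+f(p)+f(q)\quad\text{almost everywhere.}$$

*Proof for solid models.* The vector fields $\langle x,\nabla_p\rangle$ and $\langle y,\nabla_q\rangle$ commute and are tangent to $\mathcal M$. Applying both to (9) removes the terms in $u$. Let $B$ be the matrix of distributions $B_{kl}=\partial_{p_k}\partial_{q_l}\tilde u$, where subscripts now denote coordinates. We obtain

$$x^{\mathsf T}B(p,q)\,y=0\quad\text{on }\mathcal M. \tag{10}$$

Fix $p\ne q$ and put $\Delta=p-q$. By (S2), $t$ ranges over a nonempty open piece of the sphere with diameter $pq$. A quadratic polynomial in $t$ that vanishes on such a piece is a multiple of $g$. So a constant matrix $B_0$ satisfies $x^{\mathsf T}B_0y=0$ there exactly when, for some $\lambda$, the polynomial $(y+\Delta)^{\mathsf T}(B_0-\lambda I)y$ vanishes identically in $y$. Equivalently, $B_0$ belongs to

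$$\mathcal B(\Delta)=\{\lambda I+\Theta:\ \Theta^{\mathsf T}=-\Theta,\ \Theta\Delta=0\}.$$

Thus the matrices $xy^{\mathsf T}$ span $\mathcal B(\Delta)^\perp$, a space of constant dimension that varies smoothly with $\Delta$.

Locally, $\mathcal M$ is the product of a neighborhood of $(p,q)$ and a fiber. Equation (10) depends smoothly on the fiber coordinate, so it holds for each value of that coordinate. Choose finitely many values whose matrices $xy^{\mathsf T}$ form a basis of $\mathcal B(\Delta)^\perp$ at $(p,q)$, and hence nearby. It follows that, off the diagonal and in the sense of distributions,

$$B=\lambda I+\Theta,\qquad\Theta^{\mathsf T}=-\Theta,\qquad\Theta\Delta=0.$$

Write $\partial_m=\partial_{p_m}$ and $\lambda_m=\partial_m\lambda$. The array

$$\partial_m\Theta_{kl}-\lambda_k\delta_{lm}+\lambda_l\delta_{km}$$

is antisymmetric in $k,l$. It is symmetric in $m,k$ because $\partial_mB_{kl}=\partial_kB_{ml}$. An array with both symmetries is zero. Differentiating $\Theta\Delta=0$ therefore gives

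$$\lambda_k\Delta_m-\langle\nabla_p\lambda,\Delta\rangle\delta_{km}+\Theta_{km}=0.$$

Taking the trace gives $\langle\nabla_p\lambda,\Delta\rangle=0$. Multiplying by $\Delta_m$ and summing gives $\nabla_p\lambda=0$, and then $\Theta=0$. The identities $\partial_{q_m}B_{kl}=\partial_{q_l}B_{km}$ now give $\nabla_q\lambda=0$. The complement of the diagonal in $\Sigma^2$ is connected, so $\lambda$ is constant.

Put $\beta=-\lambda/2$ and $u_0=\tilde u-\beta|p-q|^2$. Given four distinct points of $\Sigma$, there are disjoint connected open sets $O,O'\subset\Sigma$ containing the first two and the last two, since $d\ge3$. On $O\times O'$ the mixed derivatives of $u_0$ vanish, so there $u_0$ is a function of $p$ plus a function of $q$. Hence

$$u_0(p,q)-u_0(p',q)-u_0(p,q')+u_0(p',q')=0$$

for almost every quadruple in $\Sigma^4$. Integrating over $p',q'$ against $\nu$ and using symmetry completes this case.

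*Proof for room models.* Fix an orientation $R$ for which $u$ is locally integrable in $(t,p)$ and (9) holds almost everywhere, and suppress $R$. Let $F(t,p)=\nabla_tu(t,p)$. Moving $t$ perpendicularly to $x+y$ is tangent to $\mathcal M$. Therefore

$$F(t,p)+F(t,q)=\alpha\,(x+y)$$

for a scalar distribution $\alpha$ on $\mathcal M$.

Let $\mathcal O$ be the manifold of tuples $(t,e_1,e_2,e_3)$ with $t\in\Omega$ and $e_1,e_2,e_3$ orthonormal. Let $t+x_{\pm k}$ be the exit point of the ray in direction $\pm e_k$, and put $F_{\pm k}=F(t,t+x_{\pm k})$. Radial projection from $t$ is a diffeomorphism from $\Sigma$ to the sphere. So choosing two perpendicular rays among the six defines a surjective submersion $\mathcal O\to\mathcal M$. Pulling back gives

$$F_k+F_l=\alpha_{k,l}(x_k+x_l)\qquad(|k|\ne|l|).$$

Compute $F_1-F_{-1}$ in two ways:

$$\alpha_{1,2}(x_1+x_2)-\alpha_{-1,2}(x_{-1}+x_2)=\alpha_{1,3}(x_1+x_3)-\alpha_{-1,3}(x_{-1}+x_3).$$

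The components along $e_2$, $e_3$ and $e_1$ give, in turn, $\alpha_{1,2}=\alpha_{-1,2}$, $\alpha_{1,3}=\alpha_{-1,3}$ and $\alpha_{1,2}=\alpha_{1,3}$. By symmetry $\alpha_{1,2}=\alpha_{2,3}$. The three equations for $F_1,F_2,F_3$ then yield $F_k=\alpha_{1,2}x_k$ for $k=1,2,3$.

Thus $F=\lambda(t,e)\,x$ for a distribution $\lambda$, where $e=x/|x|$, and $\lambda(t,e_1)=\lambda(t,e_2)$ on $\mathcal O$. Rotating $e_1$ toward $e_3$ leaves $e_2$ fixed, and $e_3$ ranges over all directions tangent to the sphere at $e_1$. So $\lambda$ depends only on $t$. Since $F$ is a gradient in $t$, we have $\nabla\lambda\wedge x=0$ for every direction of $x$. Hence $\lambda$ is constant, and $u(t,p)=\beta|p-t|^2+f(p)$ with $\beta=-\lambda/2$.

On $\mathcal M$ we have $a+b=|p-q|^2$. So (9) gives the claim for almost every pair $p,q$ such that the sphere with diameter $pq$ meets $\Omega$. Suppose that this sphere misses $\Omega$. Its center lies in $\overline\Omega$, so $\Omega$ lies inside it, and $q$ is the unique farthest point of $\overline\Omega$ from $p$. Such pairs form a null set. ∎

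### 2.5 Sparse averages and their limits

In this subsection we consider a sequence of $\varepsilon$-typical instances with $\varepsilon\to0$. We write a wedge as $(\omega_1,\omega_2,\omega_3)$. Its three positions carry the measures $\mu,\nu,\nu$.

**Lemma 5.** *Let $F$ be a bounded Borel function of $(\tau,p,q)$ that is continuous outside $\{p=t\}\cup\{q=t\}$.*

*(a) Fix a position $\alpha$. Suppose that $\|\phi\|_1$ is bounded and that the empirical measure of $\phi$ on that side converges weakly to $\Phi$. Then $\mathbb E[F\phi_{\omega_\alpha}]$ converges to the integral of $F\mathbf h$ against $\mu\otimes\nu\otimes\nu$ with factor $\alpha$ replaced by $\Phi$.*

*(b) Fix positions $\alpha\ne\alpha'$. Let $\phi,\chi$ have bounded mean squares on each side and take values in a Euclidean space, whose dimension may vary along the sequence. Consider the empirical measure of all pairs $(v,v')$ from the two relevant sides, weighted by $\langle\phi_v,\chi_{v'}\rangle$. Along a subsequence independent of $F$, it converges weakly to a measure with an $L^2$ density $\mathcal K$, and*

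$$\mathbb E\bigl[F\langle\phi_{\omega_\alpha},\chi_{\omega_{\alpha'}}\rangle\bigr]\to\int F\mathbf h\,\mathcal K\,d\mu\,d\nu\,d\nu.$$

*Proof.* By (3), all the weighted wedge measures have bounded total variation. For continuous $F$, we may therefore assume by Stone–Weierstrass that $F=f_1(\tau)f_2(p)f_3(q)$. Define

$$(\mathsf Af)_i=\frac1{\rho n_s}\sum_jA_{ij}f_j,\qquad(\mathsf Hf)_i=\frac1{n_s}\sum_jH_{ij}f_j.$$

For continuous $f$, the function $\bar f(\tau)=\int h(\tau,p)f(p)\,d\nu$ is continuous by dominated convergence. Condition 2 gives $(\mathsf Af)_i=\bar f(\tau_i)+o(1)$ uniformly in $i$. The same statements hold with the two sides exchanged. Hence, uniformly in $i$ and in $j$,

$$\begin{aligned}\frac1{\rho^2n_s^2}\sum_{\omega:\,\omega_1=i}F&=\iint(F\mathbf h)(\tau_i,p,q)\,d\nu\,d\nu+o(1),\\ \frac1{\rho^2n_\ell n_s}\sum_{\omega:\,\omega_2=j}F&=\iint(F\mathbf h)(\tau,p_j,q)\,d\mu\,d\nu+o(1).\end{aligned} \tag{11}$$

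The integrals are continuous functions of $\tau_i$ and $p_j$. This proves (a) for continuous $F$.

In (b), the weights are bounded in $L^2$ of the unweighted empirical product measure. By Condition 1 and Cauchy–Schwarz, any weak limit has an $L^2$ density. For positions $(1,2)$ and $(2,3)$, the wedge sums are the means over $i$ of

$$f_1\cdot\mathsf Af_3\cdot\langle\phi,\mathsf A(f_2\chi)\rangle\qquad\text{and}\qquad f_1\cdot\langle\mathsf A(f_2\phi),\mathsf A(f_3\chi)\rangle.$$

The other cases follow by symmetry. Condition 3 says that $\|\mathsf A-\mathsf H\|\le\varepsilon$ between the mean-square norms, also for vector-valued functions. We may thus replace $\mathsf A$ by $\mathsf H$ inside the inner products, and the scalar factor $\mathsf Af_3$ by $\bar f_3$.

What remains is an average over all pairs or all triples. It converges to the stated limit because the discontinuities of $h$ lie in a closed null set. By Cauchy–Schwarz, a small neighborhood of that set contributes arbitrarily little in the limit.

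For general $F$, multiply by a continuous cutoff that vanishes near $\{p=t\}\cup\{q=t\}$. Bound the discarded part by applying (a), along subsequences, to $|\phi|$ or to $|\phi|^2$ and $|\chi|^2$. The limiting measures give this set no mass, so the error vanishes as the neighborhood shrinks. ∎

The part of (7) that involves only displacements is

$$J(\xi)=\sum_{\alpha=1}^3Q_\alpha(\xi_{\omega_\alpha},0)=\sum_{\alpha=1}^3\langle m_\alpha,\xi_{\omega_\alpha}\rangle,$$

where the $m_\alpha$ are vector-valued polynomials in $(t,p,q)$. The next lemma rules out displacements that disappear in the weak limit by concentrating or oscillating.

**Lemma 6.** *Suppose that $\|\xi\|_1\le1$, that both empirical measures of $\xi$ converge weakly to zero, and that $\mathbb E|J(\xi)|\to0$. Then $\|\xi\|_1\to0$.*

*Proof.* Apply (11) to $F=\langle m_1,e\rangle^2$ in the first line and $F=\langle m_2,e\rangle^2$ in the second, where $e$ is a unit vector. The integrals are positive by Lemma 2. By compactness, both normalized sums are eventually at least some $c_1>0$, for every vertex and every $e$.

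Choose $C_1$ with $|m_\alpha|\le C_1$. The normalized number of wedges at a vertex is at most $4$. So there is $c_2\in(0,1)$ such that, for $\alpha=1,2$ and each vertex in position $\alpha$, the wedges with $|\langle m_\alpha,e\rangle|\ge c_2$ have normalized count at least $c_2$.

*Concentration.* For $\lambda>0$, let $I_\lambda$ be the indicator of $\{v:|\xi_v|>\lambda\}$ and let $\theta(\lambda)=\|I_\lambda\|_1$. Then $\theta(\lambda)\le1/\lambda$ and $\int_0^\infty\theta\le1$. By (3) and Condition 3, each of

$$\mathbb E[I_\lambda(i)I_\lambda(j)],\qquad\mathbb E[I_\lambda(i)I_\lambda(k)],\qquad\mathbb E[I_\lambda(j)I_\lambda(k)]$$

is at most $2\theta(\lambda)(\theta(\lambda)+\varepsilon)$.

Put $\Lambda=(2C_1+1)/c_2$. Consider the pairs $(\omega,\alpha)$ with $\alpha\in\{1,2\}$ such that

$$|\xi_{\omega_\alpha}|>\Lambda\lambda\qquad\text{and}\qquad|\langle m_\alpha,\xi_{\omega_\alpha}\rangle|\ge c_2|\xi_{\omega_\alpha}|.$$

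Their $\mathbb E$-mass is at least $c_2\theta(\Lambda\lambda)$. Discard the pairs for which $I_\lambda=1$ at another position of $\omega$. The remaining pairs come from distinct wedges, and each has $|J(\xi)|>\lambda$. Hence

$$\mathbb E\,\mathbf 1\{|J(\xi)|>\lambda\}\ge c_2\theta(\Lambda\lambda)-12\,\theta(\lambda)(\theta(\lambda)+\varepsilon).$$

Integrating over $\lambda\ge M$ gives

$$\frac{c_2}\Lambda\bigl\|(|\xi|-\Lambda M)_+\bigr\|_1\le\mathbb E|J(\xi)|+12\Bigl(\frac1M+\varepsilon\Bigr).$$

Let $\xi'$ be $\xi$ truncated radially at length $\Lambda M$. Then $\limsup\|\xi-\xi'\|_1=O(1/M)$. Every weak limit of an empirical measure of $\xi'$ therefore has total variation $O(1/M)$.

*Oscillation.* Put $\hat\xi_v=\xi_v/|\xi_v|$, with $\hat\xi_v=0$ if $\xi_v=0$. For $\alpha\ne\alpha'$, consider

$$\mathbb E\bigl[\langle m_\alpha,\hat\xi_{\omega_\alpha}\rangle\langle m_{\alpha'},\xi_{\omega_{\alpha'}}\rangle\bigr].$$

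Replacing $\xi$ by $\xi'$ in the second factor changes this by $O(1/M)+o(1)$. Now apply Lemma 5(b) to the coordinates of $\hat\xi$ and $\xi'$. For scalar functions, the limiting pair measure is the product of the two weak limits, so its total variation is $O(1/M)$. Since $M$ is arbitrary, the displayed quantity tends to zero.

It follows that, for $\alpha=1,2$,

$$\mathbb E\bigl[|\xi_{\omega_\alpha}|\langle m_\alpha,\hat\xi_{\omega_\alpha}\rangle^2\bigr]=\mathbb E\bigl[J(\xi)\langle m_\alpha,\hat\xi_{\omega_\alpha}\rangle\bigr]+o(1)\to0.$$

The two left sides sum to at least $c_1\|\xi\|_1$. ∎

### 2.6 Proof of Theorem 2

We first prove a growth estimate for exact data.

**Lemma 7.** *There are $\varepsilon>0$ and $K\ge1$ such that every $\varepsilon$-typical instance satisfies $\mathbb E[c^0g]\ge1/K$ and, for every $Z\succeq0$,*

$$\mathbb E[a(Z)-a]+K\,\mathbb E\,Q(Z)_++K\,\bigl|\mathbb E[c^0(g(Z)-g)]\bigr|\ge\frac{\|r\|_1}K. \tag{12}$$

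*Proof.* By Lemma 5(a), along any sequence with $\varepsilon\to0$,

$$\mathbb E[c^0g]\to\int\mathbf h\,\frac{g^2}{\sqrt{ab}}\,d\mu\,d\nu\,d\nu>0. \tag{13}$$

This proves the first claim. Suppose that (12) fails along a sequence with $\varepsilon\to0$ and $K\to\infty$. Then $\|r\|_1>0$. Divide $Z-Z^{(0)}$, $\xi$ and $S$ by $\|r\|_1$, and divide $z$ by its square root. This preserves (4)–(7), which are all we use below. We may thus assume

$$\|r\|_1=1,\quad\limsup\mathbb E[a(Z)-a]\le0,\quad\mathbb EQ(Z)_+\to0,\quad\mathbb E[c^0(g(Z)-g)]\to0. \tag{14}$$

**Step 1: passing to the limit.** Take a subsequence along which the empirical measures of $\xi$ converge to $\Xi_\ell,\Xi_s$, and those of $|z|^2$ converge to $W_\ell,W_s\ge0$. Arrange also that Lemma 5(b) applies with $\phi=\chi=z$, giving densities $\mathcal K_{\ell s}(\tau,p)$ and $\mathcal K_{ss}(p,q)$.

The covariance of $\nu$ is invertible. By (4), the matrices $S$ are therefore bounded, and we may assume that they converge to a symmetric matrix, again called $S$. Also by (4), the measure $\Xi_s-Sp\,\nu$ annihilates affine functions, and $\mathcal K_{ss}$ is orthogonal to affine functions in each variable.

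By (7) and Lemma 5, there is a signed measure $\mathcal Q$ with $\mathbb E[FQ(Z)]\to\int F\,d\mathcal Q$ for continuous $F$. It is obtained by substituting these limits into (7) and multiplying by $\mathbf h$. By (14), $\mathcal Q\le0$.

**Step 2: singular parts.** Restrict $\mathcal Q$ to the triples whose pose lies in a $\mu$-null set carrying the singular part of $(\Xi_\ell,W_\ell)$. Only the contribution of that singular part to $Q_1$ survives. Let $(\xi(\tau),w(\tau))$ be its density with respect to its total variation. For almost every $\tau$ in that measure, $Q_1(\xi(\tau),w(\tau))\le0$ for almost all visible $p,q\in\Sigma$, and hence for all of them by continuity. Lemma 2(a) shows that the singular part is zero.

The same argument with Lemma 2(b) shows that $\Xi_s$ has no singular part with respect to $\nu$. We make no such claim yet for $W_s$.

**Step 3: the points move by a dilation.** Let $\xi_\ell,w_\ell,\xi_s,w_s$ be the densities of the absolutely continuous parts. Define

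$$\begin{aligned}u(\tau,p)&=2\langle p-t,\xi_s(p)-\xi_\ell(\tau)\rangle+w_\ell(\tau)+w_s(p)-2\mathcal K_{\ell s}(\tau,p),\\ \tilde u(p,q)&=2\langle p-q,\xi_s(p)-\xi_s(q)\rangle+w_s(p)+w_s(q)-2\mathcal K_{ss}(p,q).\end{aligned}$$

The absolutely continuous part of the inequality $\mathcal Q\le0$ is exactly (8). So Lemmas 3 and 4 apply.

Write $\xi_s(p)=Sp+\zeta(p)$, where $\zeta$ is orthogonal to affine functions. In the identity of Lemma 4, subtract the $\nu$-mean in $p$ and then in $q$. This removes all one-variable terms and leaves

$$\beta\langle p,q\rangle=2\langle p,Sq\rangle+\langle p,\zeta(q)\rangle+\langle\zeta(p),q\rangle+\mathcal K_{ss}(p,q).$$

Projecting onto affine functions in both variables gives $S=\frac\beta2I$. Projecting in $p$ alone then gives $\zeta=0$, and hence $\mathcal K_{ss}=0$.

For continuous $f_1,f_2$, Cauchy–Schwarz before passing to the limit gives

$$\Bigl|\iint f_1f_2\,\mathcal K_{\ell s}\,d\mu\,d\nu\Bigr|^2\le\|f_1\|_\infty^2\iint f_2(p)f_2(q)\,\mathcal K_{ss}\,d\nu\,d\nu=0.$$

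Thus $\mathcal K_{\ell s}=0$ as well.

**Step 4: all limits vanish.** We now have

$$\tfrac12\bigl[u(\tau,p)+u(\tau,q)-\tilde u(p,q)\bigr]=\beta g+w_\ell(\tau)-\bigl\langle\xi_\ell(\tau)-\tfrac\beta2t,\ x+y\bigr\rangle. \tag{15}$$

By Lemma 3, Fubini's theorem and continuity in $p,q$, the right side vanishes on all right triples for almost every $\tau$. Lemma 2(a) gives $w_\ell=0$ and $\xi_\ell=\frac\beta2t$.

The formula for $g(Z)-g$ in (5) has no term $|z_j|^2$ or $|z_k|^2$, so its limit does not involve $W_s$. By Lemma 5, $\mathbb E[c^0(g(Z)-g)]$ therefore converges to $\beta$ times the integral in (13). By (14), $\beta=0$.

Only $W_s$ remains. By (5) and (14),

$$0\ge\lim\mathbb E[a(Z)-a]=\int\Bigl(\iint\mathbf h\,d\mu(\tau)\,d\nu(q)\Bigr)dW_s(p).$$

The inner integral is positive for every $p\in\overline\Sigma$. This is clear in a room model and follows from (S2) in a solid model. Hence $W_s=0$.

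**Step 5: the contradiction.** Since $W_\ell=W_s=0$, we have $\||z|^2\|_1\to0$ and so $\|\xi\|_1\to1$. Since all limits vanish, $\mathcal Q=0$ and

$$\mathbb E|Q(Z)|=2\,\mathbb EQ(Z)_+-\mathbb EQ(Z)\to0.$$

By (3) and (7), $\mathbb E|J(\xi)|\to0$. Lemma 6 now gives $\|\xi\|_1\to0$, a contradiction. ∎

*Proof of Theorem 2.* Take $\varepsilon$ and $K$ from Lemma 7. Call a wedge *bad* if one of its edges lies in $E_b$, and *good* otherwise. At most $8\gamma\rho^2n_s^2$ bad wedges have a given camera in the first position. At most $8\gamma\rho^2n_\ell n_s$ have a given point in the second position, and likewise in the third. Therefore

$$\mathbb E\mathbf 1_{\mathrm{bad}}\le8\gamma,\qquad\mathbb E[\mathbf 1_{\mathrm{bad}}\,r_\omega]\le16\gamma\|r\|_1. \tag{16}$$

On good wedges, $|c_\omega-c^0|\le2\sigma$. Hence $\mathbb E[c_\omega g]\ge1/K-16\gamma-8\sigma>0$, which shows that $L(Z^{(0)})>0$.

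The objective is positively homogeneous, so we may replace the constraint $L(Z)=1$ by $L(Z)=L(Z^{(0)})$. Let $Z$ be feasible for this rescaled program. Then $\mathbb E[c_\omega(g(Z)-g)]=0$, and (6) and (16) give

$$\bigl|\mathbb E[c^0(g(Z)-g)]\bigr|\le64(\gamma+\sigma)\|r\|_1. \tag{17}$$

The penalty is $2$-Lipschitz in each of $a(Z)$, $b(Z)$ and $g(Z)$. Thus both $\psi$ and $\psi^0$ change by at most $12r_\omega$ between $Z^{(0)}$ and $Z$. On a bad wedge this gives

$$\psi(Z)-\psi(Z^{(0)})\ge\psi^0(Z)-24r_\omega.$$

For $Z\succeq0$, the penalty is Lipschitz in the cosine with constant $2(a(Z)+b(Z))$. On a good wedge this gives

$$\psi(Z)-\psi(Z^{(0)})\ge\psi^0(Z)-16\sigma(1+r_\omega).$$

Summing and using Lemma 1,

$$\mathbb E[\psi(Z)-\psi(Z^{(0)})]\ge\mathbb EQ(Z)_+-384(\gamma+\sigma)\|r\|_1-64\sigma. \tag{18}$$

Combine (12), (17) and (18), using $\kappa\ge K$. The normalized objective at $Z$ exceeds that at $Z^{(0)}$ by at least

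$$\Bigl(\frac1K-448\kappa(\gamma+\sigma)\Bigr)\|r\|_1-64\kappa\sigma\ \ge\ \frac{\|r\|_1}{2K}-64\kappa\sigma.$$

Every feasible $Z$ that is at least as good as $Z^{(0)}$ therefore has $\|r\|_1\le128K\kappa\sigma$. By (5),

$$|D_{vv'}(Z)-D_{vv'}(Z^{(0)})|\le2(r_v+r_{v'}),$$

so each of the three means is at most $4\|r\|_1\le512K\kappa\sigma$.

A symmetric matrix with $Z\mathbf 1=0$ is determined linearly by the numbers $D_{vv'}(Z)$. The closed sublevel set just considered is thus bounded, and a minimizer exists. If $\sigma=0$, this set is $\{Z^{(0)}\}$. ∎

### 2.7 Random instances are typical with high probability

**Lemma 8.** *For each model and each $\varepsilon\in(0,1]$, there are $c_3,C_3>0$ such that a random instance is $\varepsilon$-typical with probability at least $1-C_3Ne^{-c_3\rho n}$.*

*Proof.* Almost surely no camera coincides with a point. By Arzelà–Ascoli, the $1$-Lipschitz functions bounded by $1$ on $\overline{\mathcal T}$ or $\overline\Sigma$ have a finite $\varepsilon/10$-net in the uniform norm. Include the constant $1$ in each net. For Conditions 1 and 2, it suffices to control the integrals of the net functions to accuracy $\varepsilon/10$.

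Condition 1 follows from Hoeffding's inequality. For Condition 2, condition on $\tau_i$. The variables $A_{ij}f(p_j)$ are then independent and bounded by $1$, with variance at most $\rho$ and mean $\rho\int h(\tau_i,p)f(p)\,d\nu$. Bernstein's inequality bounds the failure probability by $2e^{-c_3\rho n}$. Argue in the same way for each $j$, and take a union bound.

For Condition 3 we use the matrix Bernstein inequality [13, Theorem 1.6]. Let $B_k$ be independent centered $n_\ell\times n_s$ matrices of norm at most $1$. Suppose that the expectations of $\sum B_kB_k^{\mathsf T}$ and $\sum B_k^{\mathsf T}B_k$ have norm at most $v$. Then

$$\mathbb P\Bigl(\bigl\|\textstyle\sum_kB_k\bigr\|_{\mathrm{op}}\ge\lambda\Bigr)\le(n_\ell+n_s)\exp\Bigl(-\dfrac{\lambda^2/2}{v+\lambda/3}\Bigr).$$

Condition on all poses and points, and apply this to the entries of $A-\rho H$. We may take $v=\rho N$ and $\lambda=\varepsilon\rho\sqrt{nN}\le\rho N$. The failure probability is at most $2Ne^{-3\varepsilon^2\rho n/8}$. ∎

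### 2.8 Proof of Theorem 1

The function $\tau\mapsto\int h(\tau,p)\,d\nu$ is continuous and positive on $\overline{\mathcal T}$. Let $h_0>0$ be its minimum. Take $\varepsilon$ and $K$ from Theorem 2, decreasing $\varepsilon$ so that $\varepsilon\le h_0/2$. Set

$$\kappa_0=K,\qquad c_0=\min\Bigl(\frac1{900K},\frac{c_3}2\Bigr).$$

If $C$ is large enough, Lemma 8 shows that the instance is $\varepsilon$-typical with probability at least $1-e^{-c_0\rho n}$. This event does not depend on $E_b$ or on the observations. Theorem 2 then gives part 2 and the first assertion of part 1.

It remains to recover the orientations when $\sigma=0$. Factoring the minimizer gives positions $X'_v=\alpha O(X_v-\bar X)$, where $\alpha>0$, $O\in O(d)$, and $\bar X$ is the centroid. Say that an orthogonal matrix *fits* the edge $ij$ if it maps $v_{ij}$ to the direction of $X'_j-X'_i$. The matrix $OR_i$ fits every uncorrupted edge at $i$.

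Almost surely, any $d$ true rays from one camera are linearly independent, because $\nu$ gives no mass to hyperplanes through that camera. Any other orthogonal matrix therefore fits at most $d-1+\gamma\deg(i)$ edges at $i$. By Condition 2, $\deg(i)\ge h_0\rho n_s/2\ge4d$ for large $C$. Since $\gamma\le1/4$, the matrix $OR_i$ is the only orthogonal matrix that fits more than half of the edges at $i$. It is found by trying all $d$-tuples of these edges.

Finally, $\det(OR_i)=\det O$. If this determinant is $-1$, apply one reflection to all recovered positions and matrices. The result is the true set of locations, points and orientations, up to a global rotation, translation and scale. ∎
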